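\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathptmx}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbf{R}}
\providecommand{\keywords}[1]{\textbf{\textit{Index terms---}} #1}

\begin{document}

\title{A Short Proof of the Komenda--Masopust Theorem on\\ Controllable and Coobservable Sublanguages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Komenda and Masopust solve decentralized control problems by computing one language for each projection of the plant and composing the results. Their main theorem states that a nonconflicting product of locally controllable languages, contained in the specification, is controllable and coobservable. It assumes that supervisors control the controllable events they observe, and that each local language is normal, or else is observable while all controllable events are observable. We prove the theorem in full, directly from the definitions. A step that leaves the product is rejected by one of the factors, and this single factor yields both controllability and coobservability. No auxiliary lemma is needed.

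  \keywords{Discrete-event systems, Decentralized supervisory control, Controllability, Coobservability, Communication}
\end{abstract}

\section{Introduction}
  In the supervisory control of discrete-event systems~\cite{RW87}, a plant is kept within a specification by disabling events. In the decentralized setting, this task is shared by several supervisors, each of which sees and controls only some of the events. Rudie and Wonham~\cite{RW92} characterized the behaviors that such supervisors can enforce by two properties, controllability and coobservability. If the specification lacks them, one looks for a sublanguage that has them. With a nonblockingness requirement, this leads to undecidable problems~\cite{Th05,Tr04}.

  Komenda and Masopust~\cite{KM17} avoid the obstacle by letting the supervisors communicate. They enlarge the local alphabets until the specification is the synchronous product of its projections, and solve one control problem on each alphabet. Their main result~\cite[Theorem~7]{KM17} guarantees that the product of nonconflicting local solutions is controllable and coobservable, under the conditions on observation and control listed in Assumption~\ref{ass} below. It extends their earlier work on prefix-closed languages~\cite{KM13}, see also~\cite[Theorem~18]{KM14}, to marked languages and to events that no supervisor observes. A related link between decomposability and coobservability goes back to Rudie and Wonham~\cite{RW92}.

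  The proof in~\cite{KM17}, the only one we know in this generality, has two separate parts. First, the plant is replaced by the product of its projections, a theorem of Feng~\cite{Feng} and two further composition lemmas are applied, and their conclusions are carried back to the plant. Second, coobservability is derived from an auxiliary theorem~\cite[Theorem~1]{KM17}. That theorem is proved by contradiction, by going through all supervisors and distinguishing, for each of them, whether the offending event is locally controllable, foreign to the local alphabet, or local but unobservable.

  In this paper, we replace both parts by one short argument (Theorem~\ref{main}). We begin by selecting a factor that rejects the offending step, and never look at the other factors. The product plant, the composition lemmas and the three-way case distinction all disappear.

  The ingredients are elementary, and we claim only the simplification. Examining a step factor by factor is the usual way to show that controllability survives a nonconflicting composition~\cite{WR88,Feng}. Our uses of local normality and observability occur, in contrapositive form, in the proof of~\cite[Theorem~1]{KM17}. What we add is that one factor, chosen at the outset, settles the whole theorem.

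  The appendix is independent of the main result. It shortens the proof of another theorem of~\cite{KM17}, the PSPACE-completeness of separability.

\section{Preliminaries}
  We fix a finite alphabet $A$ and write $\eps$ for the empty word. The set of prefixes of the words of a language $M$ is denoted by $\overline{M}$, and $M$ is {\em prefix-closed\/} if $M=\overline{M}$. The {\em projection\/} to $X\subseteq A$ is the morphism $A^*\to X^*$ that erases the events outside $X$. We write $u\sim_X v$ if the words $u$ and $v$ have the same projection to $X$.

  Let $A=B_1\cup\dots\cup B_n$, and let $P_i$ be the projection to $B_i$. The {\em synchronous product\/} of languages $M_i\subseteq B_i^*$ is $\|_{i=1}^n M_i=\bigcap_{i=1}^n P_i^{-1}(M_i)$. The languages $M_i$ are {\em synchronously nonconflicting\/} if $\overline{\|_{i=1}^n M_i}=\|_{i=1}^n\overline{M_i}$. Prefix-closed languages are always nonconflicting, because inverse projections and intersections of prefix-closed languages are prefix-closed.

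\subsection{Decentralized Supervisory Control}
  There are $n$ supervisors. Before any communication, supervisor $i$ observes the events of $A_{o,i}\subseteq A$ and controls those of $A_{c,i}\subseteq A$. The events of $A_o=\bigcup_i A_{o,i}$ are called {\em observable}, and those of $A_c=\bigcup_i A_{c,i}$ {\em controllable}.

  Let $M\subseteq N\subseteq A^*$, where $N$ is prefix-closed. An {\em exit of $M$ in $N$\/} is a pair $(s,a)$ of a word and an event such that
  \[
    s\in\overline{M}\qquad\text{and}\qquad sa\in N\setminus\overline{M}\,.
  \]
  With this abbreviation, the standard definitions~\cite{RW87,LW88,RW92}, in the form used in~\cite{KM17}, read as follows. The language $M$ is
  \begin{itemize}
    \item {\em controllable\/} with respect to $N$ if $a\in A_c$ for every exit $(s,a)$;
    \item {\em normal\/} with respect to $N$ and $X\subseteq A$ if there are no $u\in N\setminus\overline{M}$ and $v\in\overline{M}$ with $u\sim_X v$;
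    \item {\em observable\/} with respect to $N$ and $X\subseteq A$ if, for every exit $(s,a)$ with $a\in A_c$, we have $s'a\notin\overline{M}$ whenever $s'\sim_X s$;
    \item {\em coobservable\/} with respect to $N$, observation sets $(O_i)_{i=1}^n$ and control sets $(C_i)_{i=1}^n$ if, for every exit $(s,a)$ with $a\in A_c$, there is an $i$ such that $a\in C_i$ and $s'a\notin\overline{M}$ whenever $s'\sim_{O_i}s$.
  \end{itemize}

\section{Main Idea of the Proof}
  Controllability and coobservability are both statements about exits. Together they ask that every exit be assigned to a supervisor that may disable the event and loses no legal word by doing so. In a nonconflicting product, there is a natural candidate: a supervisor whose own language rejects the step. For that supervisor, the global exit projects to a local exit with the same event. The hypotheses on the local languages are statements about local exits, so they apply immediately.

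\section{Controllability and Coobservability of the Product}
  We first collect the hypotheses. The alphabet $\Sigma_i$ consists of the events added to the local alphabet of supervisor $i$, and the sets $O_i$ and $C_i$ describe what this supervisor observes and controls afterwards.

  \begin{assumption}\label{ass}
    Let $L\subseteq A^*$ be a prefix-closed plant language and $K\subseteq L$ a specification. For $i=1,\ldots,n$, let $\Sigma_i\subseteq A$ and put
    \[
      B_i=A_{o,i}\cup\Sigma_i,\qquad O_i=B_i\cap A_o,\qquad C_i=A_{c,i}\cup(\Sigma_i\cap A_c)\,.
    \]
    Suppose that $A=\bigcup_i B_i$, and let $P_i$ be the projection to $B_i$. Let $\R_i\subseteq P_i(L)$ be languages whose product $\R=\|_{i=1}^n\R_i$ is contained in $K$, and suppose that, for every $i$,
    \begin{enumerate}
      \item[\rm(a)] $O_i\cap A_c\subseteq C_i$;
      \item[\rm(b)] $\R_i$ is controllable with respect to $P_i(L)$;
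      \item[\rm(c)] with respect to $P_i(L)$ and $O_i$, either $\R_i$ is normal, or $\R_i$ is observable and $A_c\subseteq A_o$.
    \end{enumerate}
  \end{assumption}

  These conditions are part of Assumption~6 of~\cite{KM17}, where $O_i$ and $C_i$ are written $A_{o,i}\cup\Sigma_{o,i}$ and $A_{c,i}\cup\Sigma_{c,i}$. There, the languages are moreover regular, and the alphabets $\Sigma_i$ come from a specific procedure that makes $K$ separable. These extra conditions serve to construct the languages $\R_i$ and play no role in the theorem. Hence the following statement contains~\cite[Theorem~7]{KM17}.

\subsection{Main Result}
  \begin{theorem}[Komenda and Masopust]\label{main}
    Let Assumption~\ref{ass} hold, and let the languages $\R_i$ be synchronously nonconflicting, for instance prefix-closed. Then the sublanguage $\R$ of $K$ is controllable with respect to $L$, and coobservable with respect to $L$, $(O_i)_{i=1}^n$ and $(C_i)_{i=1}^n$.
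  \end{theorem}
  \begin{proof}
    Let $(s,a)$ be an exit of $\R$ in $L$. Since $\overline{\R}=\bigcap_j P_j^{-1}(\overline{\R_j})$, there is an $i$ with $P_i(sa)\notin\overline{\R_i}$, whereas $t=P_i(s)\in\overline{\R_i}$. Thus $P_i$ does not erase $a$, and $(t,a)$ is an exit of $\R_i$ in $P_i(L)$. By~(b), $a\in A_c$. This proves controllability.

    Keep this $i$ and write $\sim$ for $\sim_{O_i}$. Condition~(c) gives
    \begin{equation}\label{local}
      a\in O_i\,,\qquad\text{and}\qquad t'a\notin\overline{\R_i}\ \text{ whenever } t'\sim t\,.
    \end{equation}
    Indeed, if $\R_i$ is normal, then $ta$ is equivalent to no word of $\overline{\R_i}$. So $ta\not\sim t$, which is the first claim, and $t'a\sim ta$ yields the second. If $\R_i$ is observable and $A_c\subseteq A_o$, then $a\in B_i\cap A_o=O_i$, and the second claim is the definition of observability.

    Now $a\in C_i$ by~(a). If $s'\sim s$, then $P_i(s')\sim t$, because $O_i\subseteq B_i$. By~(\ref{local}), $P_i(s'a)=P_i(s')a\notin\overline{\R_i}$, and hence $s'a\notin\overline{\R}$. This proves coobservability.
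  \end{proof}

  Condition~(b) was used only to obtain $a\in A_c$, and coobservability concerns only such events. The same lines therefore prove coobservability without~(b), for any $M\subseteq L$ with $\overline{M}=\|_{i=1}^n\overline{\R_i}$ in place of $\R$. This recovers the auxiliary result~\cite[Theorem~1]{KM17} as well.

  The next example shows how the supervisor is selected, and why the conclusion refers, as it does in~\cite{KM17}, to the enlarged control sets $C_i$.

  \begin{example}
    Let $L=\{\eps,b,c,bc\}$ and $K=\{\eps,b,c\}$, with $A_{o,1}=\{b\}$, $A_{c,1}=\emptyset$ and $A_{o,2}=A_{c,2}=\{c\}$. Take $\Sigma_1=\Sigma_2=\{c\}$, so that $O_1=\{b,c\}$ and $O_2=C_1=C_2=\{c\}$. The languages $\R_1=K$ and $\R_2=\{\eps,c\}$ satisfy the hypotheses, and $\R=K$. The only exit of $\R$ in $L$ is $(b,c)$. It is rejected by $\R_1$, so the proof assigns it to the first supervisor. The second supervisor cannot take over, since $b\sim_{O_2}\eps$ and $c\in\R$. Thus coobservability would fail if $c$ were removed from $C_1$. \qed
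  \end{example}

\section{Conclusion}
  The theorem of Komenda and Masopust rests on one fact: every exit of a nonconflicting product projects to an exit of some factor. Under Assumption~\ref{ass}, the supervisor of that factor observes the event, controls it, and can disable it without cutting off a legal word. This gives controllability and coobservability at once, for any number of supervisors and for both prefix-closed and non-prefix-closed languages.

\appendix
\section{Complexity of Separability}
  A language $K$ over $\bigcup_i B_i$ is {\em separable\/} with respect to $(B_i)_{i=1}^n$ if $K=\|_{i=1}^n P_i(K)$. The following is~\cite[Theorem~2]{KM17}. We use the reduction given there with one state removed, and verify it by counting occurrences of the added events.

  \begin{theorem}[Komenda and Masopust]
    Given alphabets $B_1,\ldots,B_n$, with $n$ part of the input, and a deterministic finite automaton $H$ over their union, it is PSPACE-complete to decide whether the language $K$ accepted by $H$ is separable. This holds even for prefix-closed $K$.
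  \end{theorem}
  \begin{proof}
    Since $K\subseteq\|_{i=1}^n P_i(K)$, separability fails exactly when some word of the product is not in $K$. We guess such a word $w$ event by event. We store the current state of $H$ and, for each $i$, the set of states that $H$ reaches under words with projection $P_i(w)$. This needs polynomial space, and nondeterministic polynomial space equals PSPACE~\cite{Savitch}, which is closed under complement.

    For hardness, we use Kozen's theorem~\cite{Kozen}: given complete deterministic automata accepting $N_1,\ldots,N_n\subseteq D^*$, it is PSPACE-complete to decide whether $\bigcap_i N_i=\emptyset$. By repeating an automaton, we may assume $n\ge3$. Take a new event $c$ and new events $e_1,\ldots,e_n$, called {\em markers}. Let $B_i=D\cup\{c\}\cup\{e_j\mid j\neq i\}$ and
    \[
      K=D^*\cup\bigcup_{j=1}^n e_j\,(D^*\cup N_jc)\,.
    \]
    This language is prefix-closed. A deterministic automaton for it consists of the given automata and three more states (an initial state, a state looping on $D$, and a target for $c$), with all states accepting. As $P_i$ erases only $e_i$, we have $N_ic\subseteq P_i(K)\subseteq K\cup N_ic$.

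    Let $w$ be in the product but not in $K$. If $w$ had two occurrences of markers, then, as $n\ge3$, some $P_i$ would keep both, which is impossible for a word of $P_i(K)$. If $w$ had exactly one, say $e_j$, then $w=P_i(w)\in K\cup N_ic$ for $i\neq j$, which is impossible because words of $N_ic$ have no marker. So $w$ has no marker, and $w=P_i(w)\in N_ic$ for all $i$. Conversely, every word of $(\bigcap_i N_i)c$ is in the product and not in $K$. Hence $K$ is separable if and only if $\bigcap_i N_i=\emptyset$.
  \end{proof}

\end{document}
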